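# Tilting in mixed-integer programming: a doubly logarithmic bound in the range of the integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract** The tilting algorithm of Chvátal, Cook and Espinoza rotates a valid inequality of a polyhedron by means of an optimization oracle. They proved that it terminates when the oracle has finitely many possible answers. We bound the number of calls when the polyhedron is the convex hull of an affine image of a rational mixed-integer set with $k$ integer variables and $m$ inequalities. If the integer variables are at most $R\ge4$ in absolute value, then at most $(k+m+2)^{O(m+1)}\log\log R$ calls return an optimal point, whatever the other data are. For a polytope, these are all the calls. With $k$ and $m$ fixed, the bound is logarithmic in the encoding length, where the standard analysis gives a linear bound. We also show that every algorithm that sees only the oracle, even a randomized one, needs $\Omega(\log\log R)$ calls for the integer points of a triangle. For planar images of suitable larger sets, it needs $2^{\Omega(k+m)}\log\log R$ calls once $R$ is large enough.

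**Mathematics Subject Classification** 90C11 · 90C32 · 90C57 · 90C60

## 1 Introduction

We work with a rational polyhedron and a non-empty mixed-integer set inside it,

$$P_{LP}=\{x\in\mathbb R^n: Ax=d;\ s_i(x)\ge0,\ i=1,\dots,m\},\qquad P_{IP}=\{x\in P_{LP}: x_I\in\mathbb Z^k\}.\tag{1}$$

Here $x_I$ is the restriction of $x$ to a set $I$ of $k$ coordinates. The *slacks* $s_i$ are affine functions, and finite bounds on variables are counted among them. We put $N=k+m+1$ and take logarithms to base 2.

The local-cuts method of Applegate et al. [1] was carried over to general mixed-integer programming by Chvátal, Cook and Espinoza [4]. It looks for valid inequalities of

$$P=\operatorname{conv}\pi(P_{IP})\subseteq\mathbb R^{n'},$$

where $\pi$ is a rational affine mapping. This set is a polyhedron [14], and it is accessed through an optimization oracle. An inequality is turned into a facet by repeated *tilting*, that is, by rotating it about its tight points until it meets a new point of $P$. Theorem 6 of [4] states that a tilt ends after finitely many calls if the oracle can return only finitely many points and rays. Since each call solves a mixed-integer program, one would like to know how many are needed.

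The proof in [4] bounds the number of calls in terms of the number of possible answers. For pure integer sets with fixed $n$ and $m$ and with encoding length $L$, the integer hull has $O(L^{n-1})$ vertices by Cook et al. [5], and Bárány et al. [3] showed that this order is attained.

Better estimates come from the connection with fractional programming, studied by Espinoza et al. [9]: tilting is an instance of the Newton method of Dinkelbach [8]. For 0–1 sets and integer objective coefficients of absolute value at most $U$, that method takes $O(\log(nU))$ steps [13,15]. It also takes $O(n^2\log n)$ steps by Wang et al. [18], and Dadush et al. [6] obtained $O(n\log n)$ for an accelerated variant. For general mixed-integer sets of fixed size, the contraction argument of Radzik [15] gives a bound linear in the encoding length of the set and of the inequalities being tilted. We know of no better bound in this setting.

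Concavity or convexity alone cannot give much more. Wang et al. [17] show that, in root finding for nonsmooth concave functions with slopes bounded away from zero and infinity, the best worst-case error after $j$ queries is $\exp(-j\log j+O(j))$. For the related problem of linear programming with a separation oracle, Dadush et al. [7, Proposition 1.1] show that no deterministic algorithm has a bound depending only on the dimension.

We show that the mixed-integer structure gives an exponentially better dependence on $L$. Call $R\ge4$ a *range* of $P_{IP}$ if every affine function bounded above on $P_{IP}$ has a maximizer with $\|x_I\|_\infty\le R$. Any bound $R\geq 4$ on the absolute values of the integer variables is a range, and there is always a range with $\log\log R=O(\log L)$. We prove that, in the unmodified algorithm of [4], at most

$$(20N^3)^{m+2}\log\log R$$

calls return an optimal point. The oracle may choose freely among optimal points, so finiteness is needed only for rays. The leading factor is large, and the bound gives nothing new for 0–1 sets. Its strength is in formulations with few constraints and large numbers.

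Section 2 recalls the algorithm, and Sect. 3 proves the upper bound. In Sect. 4 we show that the factor $\log\log R$ is optimal for all algorithms that see only the oracle, and that for large $R$ it must be multiplied by a factor exponential in $N$. Section 5 lists some open questions.

## 2 Tilting via optimization

Given an affine function, the oracle returns either a maximizer over $P$ or a ray of $P$ along which the function increases. The input to a tilt consists of a valid inequality $a^Ty\le b$, a second inequality $v^Ty\le w$, a point $y_o\in P$ tight for both, and a point $\bar y\in P$ tight only for the second. Write

$$p(y)=v^Ty-w,\qquad q(y)=b-a^Ty,$$

so that $q\ge0$ on $P$. In this notation, Algorithm 3 of [4] reads as follows.

> **Algorithm 1** `TILT`
>
> 1. Set $f\leftarrow p$.
> 2. Call the oracle to maximize $f$ over $P$.
> 3. If the maximum is $0$, return the inequality $f\le0$ and the point $\bar y$.
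> 4. Let $\bar y$ be the optimal point, or $y_o+r$ if the oracle returned a ray $r$.
> 5. Set $f\leftarrow q(\bar y)f-f(\bar y)q$ (a *push step*), and go to 2.

We always have $f(y_o)=0$, so step 4 gives $f(\bar y)>0$. If $q(\bar y)=0$, the next objective is a positive multiple of $-q$, and the next call is the last. Apart from this case, every objective is a positive multiple of some $p-\lambda q$, and a push step raises $\lambda$ to $p(\bar y)/q(\bar y)$.

*Rays.* The functions $p-\lambda q$ do not increase on $P$ as $\lambda$ grows. Hence the calls that return rays come first, and no direction is returned twice. For example, if $P_{LP}$ is pointed and every ray returned is the image of one of its extreme rays, there are at most $2^m$ such calls. Some restriction on rays is unavoidable. On the cone $\{(q,p):0\le p\le q\}$, an oracle that answers $p-\lambda q$ with the ray $(1,(1+\lambda)/2)$ keeps the algorithm running forever.

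*Ranges.* The polyhedron $P_{LP}$ is generated by points and integral rays whose encoding lengths are polynomial in $L$ [16, Theorem 10.2]. Write $x\in P_{IP}$ using at most $n$ of these rays, and replace each ray coefficient by its fractional part. The new point lies in $P_{IP}$, and no affine function bounded above on $P_{IP}$ has decreased. Thus there is a range with $\log R$ polynomial in $L$.

*Optimal points.* Consider the calls that return an optimal point at which both the objective and $q$ are positive. They are consecutive, and at most two other calls return an optimal point. Take the first $T$ of them. Let $f_i=p-\lambda_iq$ be the objectives and $y_i$ the answers, and put $h_i=f_i(y_i)>0$ and $q_i=q(y_i)>0$. For $i<T$,

$$f_{i+1}=f_i-\frac{h_i}{q_i}\,q.\tag{2}$$

Evaluating (2) at $y_{i+1}$ and using $f_i(y_{i+1})\le h_i$ gives Radzik's inequality [15],

$$\frac{h_{i+1}}{h_i}+\frac{q_{i+1}}{q_i}\le1.\tag{3}$$

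In particular, both $h_i$ and $q_i$ decrease strictly. The next lemma shows that a point which is nearly optimal for one objective has a very negative value for a much later one.

**Lemma 1** *Let $i_1<i_2<i_3<i_4<i_5\le T$ and $y\in P$. If*

$$\frac{f_{i_1}(y)}{h_{i_1}}>1-\Big(1-\frac{h_{i_2}}{h_{i_1}}\Big)\Big(1-\frac{q_{i_3}}{q_{i_2}}\Big),\qquad\text{then}\qquad\frac{f_{i_5}(y)}{h_{i_5}}<-\frac{q_{i_3}}{q_{i_4}}\cdot\frac{h_{i_4}}{h_{i_5}}.$$

*Proof* Write $f_{i_1}=f_{i_2}+\kappa q$ with $\kappa>0$. Evaluation at $y_{i_2}$ gives $\kappa\le(h_{i_1}-h_{i_2})/q_{i_2}$. If $q(y)\le q_{i_3}$, then

$$f_{i_1}(y)\le h_{i_2}+(h_{i_1}-h_{i_2})\frac{q_{i_3}}{q_{i_2}},$$

contrary to the hypothesis. So $q(y)>q_{i_3}$, and (2) yields

$$f_{i_5}(y)\le f_{i_3}(y)-\Big(\frac{h_{i_3}}{q_{i_3}}+\frac{h_{i_4}}{q_{i_4}}\Big)q(y)<-\frac{h_{i_4}}{q_{i_4}}\,q_{i_3}.\qquad\square$$

## 3 Bounding the number of push steps

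We will sort the push steps into $O(\log\log R)$ classes according to the ratios in (3). The main work is to bound the size of each class in terms of $k$ and $m$ alone.

### 3.1 Chains of objectives

Let $D\ge16N^2$ and $\theta\ge0$. A *$(D,\theta)$-chain* is a finite sequence $g_1,g_2,\dots$ of affine functions on $\mathbb R^n$, each with maximum $1$ over $P_{IP}$, such that for all $j<l$ and $x\in P_{IP}$,

$$g_l(x)=1\ \Longrightarrow\ g_j(x)\ge0,\tag{4a}$$

$$g_j(x)\ge1-\theta\ \Longrightarrow\ g_l(x)<-D.\tag{4b}$$

The *weight* of a linear combination is the sum of the absolute values of its coefficients.

**Lemma 2** *In a $(D,\theta)$-chain, choose a maximizer $x_l\in P_{IP}$ of each $g_l$. If $x\in P_{IP}$ is an affine combination of weight at most $D$ of the points $x_l$ with $l>j$, then $g_j(x)<1-\theta$.*

*Proof* By (4a), $0\le g_{j+1}(x_l)\le1$ for $l>j$. Hence $g_{j+1}(x)\ge-D$, and (4b) gives the result. □

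We find combinations of small weight by an exchange argument. It is a variant of the simplex-enlargement step of Lenstra [12], and it plays the role that Goemans' lemma on geometrically decreasing sums plays in [6,15].

**Lemma 3** *Let $D\ge16N^2$, and let $u_1,\dots,u_t$ be non-zero vectors in a lattice $\Lambda$ of rank at most $N$. Suppose that*

- *no $u_j$ is a linear combination of weight at most $D/4$ of $u_{j+1},\dots,u_t$, and*
- *the half-open parallelepiped spanned by any linearly independent subfamily contains at most $D^\kappa$ points of $\Lambda$.*

*Then $t\le N+2\kappa$.*

*Proof* Scan $u_t,\dots,u_1$, maintaining a basis of the span of the scanned vectors, chosen from among them. The number of lattice points in its half-open parallelepiped equals the index of the lattice it generates in the intersection of $\Lambda$ with its span.

If $u_j$ is outside the span, add it to the basis. This happens at most $N$ times and does not decrease the number of points. Otherwise, some coefficient of $u_j$ in the basis has absolute value greater than $D/(4N)\ge\sqrt D$. Replacing the corresponding basis vector by $u_j$ multiplies the index by that absolute value. This happens at most $2\kappa$ times. □

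For very large $D$, this already bounds the length of a chain.

**Lemma 4** *If $R$ is a range and $D\ge\max\{16N^2,3NR\}$, then every $(D,0)$-chain has length at most $3N2^m$.*

*Proof* Let $\zeta_j$ be the integer part of a maximizer of $g_j$, with $\|\zeta_j\|_\infty\le R$. The maximizers of $g_j$ over $\{x\in P_{LP}:x_I=\zeta_j\}$ include a minimal face of this polyhedron. Such a face is an affine space [16, Theorem 8.4] of the form

$$F_j=\{x:Ax=d;\ x_I=\zeta_j;\ s_i(x)=0,\ \forall i\in J_j\}.$$

Choose $x_j\in F_j$. Fix $J\subseteq\{1,\dots,m\}$, and consider the vectors $u_j=(1,\zeta_j)\in\mathbb Z^{k+1}$ with $J_j=J$.

Suppose one of them, $u_j$, is a combination of weight at most $D/4$ of the later ones. The same combination of the points $x_l$ is affine and lies in $F_j$. It is therefore a point of $P_{IP}$ with $g_j=1$, contradicting Lemma 2.

The parallelepipeds in Lemma 3 lie in $[-NR,NR]^{k+1}$, so they contain at most $(3NR)^N\le D^N$ integer points. Hence each $J$ occurs at most $3N$ times. □

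### 3.2 Removing the dependence on the range

For smaller $D$ we discard the directions in which the integer lattice is dense, since rounding in these directions costs little. Passing to such a quotient is a familiar step in the geometry of numbers; see Kannan and Lovász [11].

Fix $D\ge16N^2$ and put $\eta=D^{-8}$. For a finite non-empty set $S\subseteq P_{IP}$, define

$$B(S)=\Big\{\sum_{x\in S}c_xx:\ \sum_{x\in S}c_x=0,\ \sum_{x\in S}|c_x|\le1\Big\},\qquad E(S)=\operatorname{span}\big(\mathbb Z^k\cap\eta B(S)_I\big),$$

where $B(S)_I$ is the projection onto the integer coordinates. The set $B(S)$ is convex and symmetric about the origin. Both $B(S)$ and $E(S)$ can only shrink when $S$ shrinks. We have the following rounding property:

$$y_I\in\mathbb Z^k+E(S)\ \Longrightarrow\ \exists\,e\in k\eta B(S):\quad e_I\in E(S),\quad(y+e)_I\in\mathbb Z^k.\tag{5}$$

Indeed, choose at most $k$ vectors $e^j\in\eta B(S)$ whose projections are integral and span $E(S)$. Write $y_I=\zeta+\sum_jt_je^j_I$ with $\zeta$ integral, and take $e=-\sum_j(t_j-\lfloor t_j\rfloor)e^j$.

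**Lemma 5** (Replacing points) *Let $t=20N^2$, let $S_0\supseteq S_1\supseteq\dots\supseteq S_t$ be finite non-empty subsets of $P_{IP}$, and put $M_i=\max_{x\in S_0}s_i(x)$. There is an index $\tau<t$ such that every $x\in S_\tau$ has a replacement: an affine combination $\hat x$ of points of $S_{\tau+1}$, of weight at most $D/4$, with*

$$(x-\hat x)_I\in E(S_{\tau+1}),\qquad|s_i(x)-s_i(\hat x)|\le\tfrac13D^{-7}M_i\quad(i=1,\dots,m).\tag{6}$$

*Proof* Suppose that for every $\tau<t$ some point $x^\tau\in S_\tau$ has no replacement. At most $k$ indices have $E(S_\tau)\ne E(S_{\tau+1})$. Sort the others into at most $k+1$ groups according to the subspace $E=E(S_\tau)=E(S_{\tau+1})$. We show that each group has at most $19N$ members. This gives $t\le k+19N(k+1)<20N^2$, a contradiction.

Fix a group, and let $S$ be its largest set $S_\tau$. Since $E$ is spanned by integer vectors,

$$\Lambda=\mathbb Z\times\big((\mathbb Z^k+E)/E\big)\times\mathbb Z^m$$

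is a lattice of rank at most $N$. For $x\in S$, define

$$u(x)=\Big(1,\ x_I+E,\ \Big\lfloor\frac{s_1(x)}{\eta M_1}\Big\rfloor,\dots,\Big\lfloor\frac{s_m(x)}{\eta M_m}\Big\rfloor\Big)\in\Lambda,$$

where an entry with $M_i=0$ is read as $0$.

Suppose $u(x^\tau)$ is a combination of weight at most $D/4$ of vectors $u(x)$ with $x\in S_{\tau+1}$. The same combination of the points $x$ is then a replacement for $x^\tau$, because its error in $s_i$ is at most $(1+D/4)\eta M_i\le D^{-7}M_i/3$. So the vectors $u(x^\tau)$ of the group, in order of increasing $\tau$, satisfy the first hypothesis of Lemma 3.

For the second hypothesis, fix at most $N$ points of $S$ and count the lattice points of the form $\sum t_xu(x)$ with $0\le t_x<1$. The first coordinate $c=\sum t_x$ has at most $N$ values. Each of the last $m$ coordinates has at most $2N/\eta$ values.

Now fix $c$ and a point $x^o\in S$. Subtracting $cx^o_I$ from the middle coordinate gives a class of $(\mathbb Z^k+E)/E$ that contains $\sum t_x(x-x^o)_I\in2NB(S)_I$. By (5), this class has an integer representative in $3NB(S)_I$. Representatives of different classes cannot differ by a vector of $\eta B(S)_I$, by the definition of $E=E(S)$. The translates of $\frac\eta2B(S)_I$ centered at the representatives are therefore disjoint, and they lie in $(3N+\frac\eta2)B(S)_I$. Comparing volumes in the span of $B(S)_I$ leaves at most $(6N/\eta+1)^k$ classes.

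Altogether there are at most $(7N/\eta)^N\le D^{9N}$ lattice points. Lemma 3 with $\kappa=9N$ completes the proof. □

We next use the reflection idea of Hayes and Larman [10] and Cook et al. [5]: if $x'\ne x$ is feasible and has nearly the same slacks as $x$, then $2x-x'$ is feasible, so $x$ is not a vertex. Finding such a pair by the pigeonhole principle costs a power of $L$. We avoid this cost by building $x'$ from replacements and asking only for an approximate reflection.

**Lemma 6** *Let $\Gamma=20N^3$. For every $D\ge16N^2$, a $(D,D^{-4})$-chain has length at most $\Gamma^{m+1}$.*

*Proof* Choose a maximizer $x_j\in P_{IP}$ of each $g_j$. These points are distinct by (4b), and we order them by their indices. Call a set $S$ of them *level in $i$* if $s_i(x)\ge D^{-7}s_i(y)$ for all $x,y\in S$. This property passes to subsets. We prove by induction on $r=0,\dots,m$ that a set which is level in all but at most $r$ indices has at most $\Gamma^{r+1}$ points. The case $r=m$ is the lemma.

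Suppose $|S|>\Gamma^{r+1}$, and let $U$, with $|U|\le r$, be the set of indices in which $S$ is not level.

*Peeling the set.* Put $S_0=S$. Given $S_\tau$, remove its earliest point, and call the remainder $S'_\tau$. Then let

$$S_{\tau+1}=\Big\{x\in S'_\tau:\ s_i(x)<D^{-7}\max_{y\in S'_\tau}s_i(y),\ \forall i\in U\Big\}.$$

The points of $S'_\tau$ that fail the condition for a given $i\in U$ form a set that is level in $i$ and in every index outside $U$. By induction there are at most $\Gamma^r$ of them. (For $r=0$ the set $U$ is empty, and no induction hypothesis is used.) Each round thus removes at most $1+r\Gamma^r\le N\Gamma^r$ points, so $S_{20N^2}$ is non-empty.

*Building the reflection.* Take $\tau$ and the numbers $M_i$ from Lemma 5. Let $x=x_j$ be the earliest point of $S_\tau$. For $i\in U$, let $y^i$ maximize $s_i$ over $S'_\tau$, with value $\mu_i$. Put

$$z=\sum_{i\in U}(y^i-\hat y^i),\qquad x'=\hat x+D^{-6}z+e',\qquad x''=2x-\hat x+D^{-6}z+e''.$$

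By (5) and (6), we can choose $e',e''\in k\eta B(S_{\tau+1})$ so that $x'_I$ and $x''_I$ are integral. Both points are affine combinations of points of $P_{IP}$, so they satisfy the equations in (1). It remains to check their slacks.

Let $i\in U$. On $S_{\tau+1}$ we have $0\le s_i\le D^{-7}\mu_i$. Hence every replacement has $|s_i|\le D^{-6}\mu_i/4$, and adding $e'$ or $e''$ changes $s_i$ by at most $D^{-6}\mu_i/4$. The slack $s_i$ is non-negative at $x$ and at every $y^l$, and it equals $\mu_i$ at $y^i$. Therefore

$$s_i(x'),\ s_i(x'')\ \ge\ D^{-6}\mu_i\Big(1-\frac{mD^{-6}}4-\frac14-\frac14\Big)\ \ge\ 0.$$

Let $i\notin U$. Then $s_i(x)\ge D^{-7}M_i$, since $S$ is level in $i$. By (6), both $s_i(x')$ and $s_i(x'')$ differ from $s_i(x)$ by at most

$$\tfrac13(1+mD^{-6})D^{-7}M_i+kD^{-8}M_i\le D^{-7}M_i.$$

So these slacks are non-negative too, and $x',x''\in P_{IP}$.

*The contradiction.* Each of $D^{-6}z+e'$ and $D^{-6}z+e''$ is a combination of points of $S'_\tau$ with coefficient sum zero and with weight at most

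$$mD^{-6}(1+D/4)+kD^{-8}\le ND^{-5}\le D^{-4}/2.$$

All points of $S'_\tau$ come after $x_j$, so $0\le g_j\le1$ on them by (4a). It follows that $g_j(x')+g_j(x'')\ge2-D^{-4}$. Since $g_j(x'')\le1$, we obtain $g_j(x')\ge1-D^{-4}$. But $x'$ is an affine combination of points after $x_j$, with weight at most $D/4+1\le D$. This contradicts Lemma 2. □

### 3.3 Counting the calls

**Theorem 7** *Let $P_{IP}$ be as in (1), with range $R$, and let $P=\operatorname{conv}\pi(P_{IP})$. For every input and every optimization oracle for $P$, at most*

$$(20N^3)^{m+2}\log\log R$$

*calls of Algorithm 1 return an optimal point. If $P$ is bounded, this bounds the total number of calls. In general, the algorithm terminates provided that the oracle can return only finitely many ray directions.*

*Proof* Use the notation of Sect. 2, and for $i<T$ put

$$\gamma_i=1-\max\Big\{\frac{h_{i+1}}{h_i},\frac{q_{i+1}}{q_i}\Big\}>0.$$

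By (3), the smaller of the two ratios is at most $\gamma_i$, and their product is at most $1/4$.

Let $D_0=16N^2$, $D_{j+1}=D_j^2$ and $J=\lceil\log\log R\rceil-1$. Then $D_J\ge4N\cdot4^{2^J}\ge4NR$. We divide the indices $i<T$ into the following classes, and give each class parameters $D,\theta,\sigma$.

| Class | $D$ | $\theta$ | $\sigma$ |
|---|---|---|---|
| $\gamma_i>D_0^{-1}$ | $D_0$ | $D_0^{-4}$ | $\lceil\log D_0\rceil$ |
| $D_j^{-2}<\gamma_i\le D_j^{-1}$, one class for each $0\le j<J$ | $D_j$ | $D_j^{-4}$ | $1$ |
| $\gamma_i\le D_J^{-1}$ | $D_J$ | $0$ | $1$ |

Every class has two properties. First, $\gamma_i\gamma_{i'}>\theta$ for any two members. Second, over a stretch of the run that contains $\sigma$ steps of the class, either $h$ or $q$ falls by a factor of at least $D$. For the first class this holds because $hq$ falls by a factor of at least $4^\sigma\ge D_0^2$. For the others it holds because $\gamma_i\le1/D$.

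Fix a class and keep every $(\sigma+4)$th member, starting with the first. We claim that the functions $(f_i\circ\pi)/h_i$ of the kept members form a $(D,\theta)$-chain. Each has maximum $1$ over $P_{IP}$. Condition (4a) holds because $f_i\ge f_{i'}$ on $P$ for $i<i'$.

For (4b), take kept members $i<i'$. The class has members $i=e_1<e_2<\dots<e_{\sigma+4}<i'$. Put $l=e_4$ if $h_{e_4}/h_{e_{\sigma+4}}\ge D$. Otherwise $q_{e_4}/q_{e_{\sigma+4}}\ge D$, and we put $l=e_{\sigma+4}$. In both cases,

$$\Big(1-\frac{h_{e_2}}{h_{e_1}}\Big)\Big(1-\frac{q_{e_3}}{q_{e_2}}\Big)\ge\gamma_{e_1}\gamma_{e_2}>\theta,\qquad\frac{q_{e_3}}{q_l}\cdot\frac{h_l}{h_{i'}}\ge D.$$

Lemma 1, applied to $(e_1,e_2,e_3,l,i')$, now gives (4b).

By Lemmas 4 and 6, and since $3N2^m\le\Gamma^{m+1}$, each class has at most $(\sigma+4)\Gamma^{m+1}$ members. Hence

$$T-1\le\Gamma^{m+1}\big(9+2\log N+5(J+1)\big),$$

and so

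$$T+2\le\Gamma^{m+1}(15+2\log N+5\log\log R)\le\Gamma^{m+2}\log\log R.$$

This holds for every finite initial part of the run, which proves the bound. The last assertion follows from the discussion of rays in Sect. 2. □

### 3.4 More on the bound

*The facet procedure.* Theorem 7 does not involve $\pi$ or the two input inequalities, so the growth of coefficients from one tilt to the next has no effect on it. The facet procedure [4, Algorithm 2] makes $O(n')$ passes, each with one direct oracle call and at most two tilts. For bounded $P$ it therefore makes $O(n'\,\Gamma^{m+2}\log\log R)$ calls.

*Fractional programming.* The proof uses only (2), the optimality of the points $y_i$, and $q\ge0$. Thus the same bound holds for Dinkelbach's method for maximizing a ratio $p/q$ of affine functions over a bounded set $P_{IP}$ on which $q>0$, started at any feasible point.

*Few integer variables.* The simple mappings of [4] keep only a small number $k$ of integer variables. In this case the dependence on $m$ can be reduced.

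**Corollary 8** *Suppose that $P_{LP}$ is a polytope with $\Phi$ non-empty faces, that $m\ge1$, and that $R\ge4$ bounds $\|x_I\|_\infty$ on $P_{IP}$. Then Algorithm 1 makes at most*

$$\Phi\,m^k\big(160(k+1)^3\big)^{k+3}\log\log R$$

*calls.*

*Proof* An affine function attains its maximum over $P_{IP}$ at a vertex of some polytope $\{x\in P_{LP}:x_I=\zeta\}$ with $\zeta$ integral. The smallest face of $P_{LP}$ containing this vertex has dimension at most $k$. Otherwise the point could move in two opposite directions with $x_I$ fixed.

Barycentric subdivision covers the faces of dimension at most $k$ by at most $\Phi m^k$ rational simplices. Each can be described by equations and $k+1$ inequalities. Assign every member of a chain to a simplex containing one of its maximizers. The members assigned to one simplex form a chain for the mixed-integer points of that simplex.

Lemmas 4 and 6 apply to these sets with $k+1$ inequalities and with $2k+2$ in place of $N$. Repeating the count in Theorem 7 with these values, and with the extra factor $\Phi m^k$, gives the result. □

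Since $\Phi\le(m+1)^n$, this bound is $m^{O(1)}\log\log R$ for fixed $n$.

## 4 Obtaining a lower bound

We now allow any algorithm, with arbitrary objectives, randomization and unlimited computation. It knows the construction below except for one coefficient $\alpha$, about which it can learn only through the oracle.

### 4.1 Building the instances

Fix integers $\nu\ge0$ and $t\ge1$, and put

$$T=2^\nu t,\qquad\delta=\frac1{200T},\qquad G=(200T)^{2\cdot3^t},\qquad W_i=G^{1-3^{-i}}\quad(0\le i\le t).$$

The numbers $W_i$ are integers, $W_0=1$, and for $i\ge1$,

$$W_i\le\delta^2G,\qquad\frac{W_{i-1}G}{W_i^2}=G^{-3^{-i}}\le\delta^2.\tag{7}$$

For $\alpha\in[0,1]$, define a finite set in the plane with coordinates $(q,p)$ by

$$Z_\alpha=\big\{2^{-j}(x_1,G^{-j}x_2):\ j,x_1,x_2\in\mathbb Z,\ \ 0\le j<2^\nu,\ \ 0\le x_1\le G,\ \ 0\le x_2\le\alpha G^jx_1\big\}.$$

We call $j$ the *stage* of the point. The polytope is $P=\operatorname{conv}Z_\alpha$, and the oracle returns the lexicographically smallest optimal point of $Z_\alpha$. The input consists of the inequalities $q\ge0$ and $p\le0$, with $y_o=(0,0)$ and $\bar y=(G,0)$. The required output is $p\le\lambda^*q$, where $\lambda^*$ is the largest ratio $p/q$ on $Z_\alpha\setminus\{0\}$.

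For $\nu=0$, the set $Z_\alpha$ consists of the integer points of a triangle. In general it has a short formulation, obtained by applying the disjunctive construction of Balas [2] to each binary digit of $j$. Put $R_0=G^{2^\nu}$. Take integer variables $x_1,x_2,\xi_1,\dots,\xi_\nu$ with $0\le x_1\le G$ and $x_2\ge0$, and set $z^0=(x_1,x_2)$. For $l=1,\dots,\nu$, writing $e=2^{l-1}$, introduce $u^l,v^l,z^l\in\mathbb R^2$ with

$$\begin{gathered}u^l,v^l\ge0,\qquad u^l_1+u^l_2\le2R_0(1-\xi_l),\qquad v^l_1+v^l_2\le2R_0\xi_l,\\ z^{l-1}=u^l+v^l,\qquad z^l=u^l+2^{-e}(v^l_1,G^{-e}v^l_2).\end{gathered}$$

Finally, require $z^\nu_2\le\alpha z^\nu_1$. The constraints force $\xi_l\in\{0,1\}$ and $z^\nu=2^{-j}(x_1,G^{-j}x_2)$ with $j=\sum_l2^{l-1}\xi_l$. The projection onto $z^\nu$ is thus $Z_\alpha$.

This formulation has $k=\nu+2$ and $m=6\nu+4$, and its integer variables lie in $[0,R_0]$. Replacing $\alpha$ by $\lambda^*$ leaves the set unchanged and makes every coefficient rational, with $O(\log R_0)$ bits.

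### 4.2 Limiting what the oracle reveals

Write each $\ell\in\{1,\dots,T\}$ as $\ell=jt+i$, with $0\le j<2^\nu$ and $1\le i\le t$. Let $Y_0=\{(0,0),(G,0)\}$. Let $Y_\ell$ consist of $Y_0$, the points of $Z_1$ of stages below $j$, and the points of $Z_1$ of stage $j$ with $x_1\ge G-2W_i$. These sets increase with $\ell$. Put

$$\varepsilon_\ell=\frac3{\delta W_i^2G^j}.$$

A stage $j'$ has at most $2G^{j'+2}$ points, so

$$|Y_{\ell-1}|\le3G^{j+1}+(2W_{i-1}+1)(G^{j+1}+1)\le9W_{i-1}G^{j+1}.$$

By (7), it follows that

$$\varepsilon_\ell\,|Y_{\ell-1}|\le27\delta.\tag{8}$$

An objective whose linear part is a positive multiple of $p-\lambda q$ is said to have *slope* $\lambda$. All other objectives have slope $\infty$.

**Lemma 9** *For all $\alpha\in[0,1]$ outside a set of measure at most $2\delta T$, the following hold.*

1. *For each $\ell$, an objective of slope $\lambda$ with $|\lambda-\alpha|\ge\varepsilon_\ell$ receives an answer in $Y_\ell$.*
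2. *We have $|\lambda^*-\alpha|<\varepsilon_T$.*

*Proof* Exclude $\alpha$ if, for some $\ell=jt+i$ and some integer $1\le r<\delta W_i$, the number $r\alpha G^j$ is within $1/W_i$ of an integer. Each $\ell$ excludes a set of measure at most $2\delta$.

Fix a remaining $\alpha$ and an index $\ell$, and put $\beta=\alpha G^j$. Dirichlet's approximation theorem gives coprime integers $c,r$ with $1\le r\le W_i$ and $|r\beta-c|\le1/W_i$. By the choice of $\alpha$, we have $r\ge\delta W_i$.

Modulo 1, the numbers $\beta G-uc/r$ for $u=0,\dots,r-1$ are equally spaced. One of them is therefore congruent to a number in $[1/r,2/r)$, and it differs from $\beta(G-u)$ by less than $1/r$. For this $u$, put $x_1=G-u$ and $x_2=\lfloor\beta x_1\rfloor$. Then $\beta x_1-x_2\le3/(\delta W_i)$. The corresponding point of stage $j$ lies in $Z_\alpha$ and satisfies

$$q\ge2^{-j}(G-W_i),\qquad0\le\alpha q-p\le2^{-j}\varepsilon_\ell W_i.\tag{9}$$

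With $\ell=T$, this gives $0\le\alpha-\lambda^*\le\varepsilon_TW_t/(G-W_t)<\varepsilon_T$, which is the second assertion.

For the first, note that objectives of slope $\infty$ or of slope greater than $\alpha$ receive answers in $Y_0$. So let $\lambda=\alpha-\varepsilon$ with $\varepsilon\ge\varepsilon_\ell$. At the point (9), the value of $p-\lambda q$ is at least $2^{-j}\varepsilon(G-2W_i)$. At any point of $Z_\alpha$ it is at most $\varepsilon q$. Every optimal point of $Z_\alpha$ therefore has

$$q\ge2^{-j}(G-2W_i)>2^{-j-1}G.$$

This rules out all later stages, as well as the points of stage $j$ outside $Y_\ell$. □

**Theorem 10** *Let $\nu\ge0$ be an integer and let $\log\log R\ge4\nu+14$. There is a finite family of tilting problems with a common input and the following properties.*

- *Each polytope is the convex hull of a planar image of a set (1) with $k=\nu+2$ and $m=6\nu+4$, whose integer variables lie in $[0,R]$ and whose coefficients have $O(\log R)$ bits.*
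- *Every randomized algorithm that accesses the polytope only through its oracle, and makes fewer than $\frac16\,2^\nu\log\log R$ calls, is correct with probability less than $1/3$ on some member of the family.*

*Proof* Take $t=\lfloor(\log\log R-2\nu-4)/3\rfloor$, which is at least $\frac16\log\log R$. Since $\log(200T)\le8T$,

$$\log\log R_0\le\log(2^\nu\cdot2\cdot3^t\cdot8T)\le2\nu+4+3t\le\log\log R.$$

The finitely many sets $Z_\alpha$ thus have the first property.

For the second, we average over $\alpha$, as in Yao [19]. It suffices to show that a deterministic algorithm with $T-1$ calls is correct with probability less than $1/3$ when $\alpha$ is uniform in $[0,1]$. Let $\lambda_1,\dots,\lambda_{T-1}$ be the slopes of its objectives, and let $\lambda_T$ be the slope of its output.

Suppose that $\alpha$ is not excluded in Lemma 9 and that the output is correct. Then there is a first index $\ell\le T$ with $|\lambda_\ell-\alpha|<\varepsilon_\ell$. All earlier answers lie in $Y_{\ell-1}$, so they are also the lexicographically smallest optimal points of $Z_\alpha\cap Y_{\ell-1}$. This set therefore determines $\lambda_\ell$.

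As $\alpha$ varies, the sets $Z_\alpha\cap Y_{\ell-1}$ are nested and non-empty, so there are at most $|Y_{\ell-1}|$ of them. Hence $\alpha$ lies within $\varepsilon_\ell$ of one of at most $|Y_{\ell-1}|$ fixed numbers. By (8), this has probability at most $54\delta$. Summing over $\ell$ and adding the excluded set, the probability of a correct output is at most $56\delta T=0.28$. □

## 5 Conclusions and further questions

Fix $k\ge2$ and $m\ge4$, and consider polytopes $P$ arising from formulations with at most $k$ integer variables and at most $m$ inequalities. By Theorems 7 and 10, the worst-case number of oracle calls for tilting is $\Theta(\log\log R)$, and the algorithm of Chvátal, Cook and Espinoza attains this order. Neither acceleration nor randomization can improve on it by more than a factor depending on $k$ and $m$.

We have not determined the dependence on the size of the formulation. For large $R$, the worst-case coefficient of $\log\log R$ lies between $2^{\Omega(N)}$ and $2^{O(N\log N)}$, and closing this gap is an open problem.

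Our upper bound also needs optimal answers, while the implementation in [4] uses improving oracles that may return any violated point. It would be useful to know how close to optimal the answers must be for a doubly logarithmic bound to hold.
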